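# On the Sample Complexity of Deeply Nested Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of estimating $D$ nested conditional expectations, separated by Lipschitz nonlinearities, using only a simulator. Multilevel Monte Carlo attains a nearly optimal rate in the accuracy $\varepsilon$ when $D$ is fixed [SW23], but its cost is exponential in $D$. We give an estimator with cost polynomial in both $D$ and $1/\varepsilon$ for arbitrary $1$-Lipschitz nonlinearities, with no monotonicity, convexity or smoothness assumption. The estimator is adaptive, and we show that it has to be.

## 1 Introduction

Many quantities in probabilistic inference and sequential decision making are defined by alternating conditional expectations with nonlinear functions. When the state space is too large to enumerate, they must be estimated by simulation. The direct method replaces each expectation by an empirical average. This avoids any dependence on the dimension, but for nesting depth $D$ it uses $\varepsilon^{-\Theta(D)}$ samples [RCY+18].

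Multilevel Monte Carlo [Hei01, Gil08] removes the depth from the exponent of $\varepsilon$. For Lipschitz nonlinearities, [SW23] obtained cost $O(\varepsilon^{-2-\delta})$ for any fixed $D$ and $\delta>0$. Later work gave deterministic level schedules and quantum speedups [SWB26], and extensions to optimization [SHK26]. These estimators recurse through the nesting one level at a time, and each level multiplies the cost. Indeed [SW23] point out that their cost grows exponentially in $D$.

It is natural to ask whether this growth is inherent. It is for planning in general Markov decision processes [KMN02]. For optimal stopping, where each nonlinearity is a maximum with an observed reward, [GC18] gave an algorithm using about $\exp(200\varepsilon^{-2})D^{6/\varepsilon}$ trajectories, which moves the exponential cost from the depth to the accuracy. Their method rests on martingale duality. A general Lipschitz recursion has no such control interpretation. With nonlinearities such as $|c-\theta|$ or $c(1-c)$, it does not even preserve order.

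We show that depth alone causes no exponential cost: for all $1$-Lipschitz nonlinearities, $(D/\varepsilon)^{O(1)}$ operations suffice. The idea is to propagate an interval around the unknown value, and to restart it from a coarser interval at a sparse random set of times. A $1$-Lipschitz map that barely shortens an interval is almost an isometry on it, and the total shortening is at most the length added by restarts. Most steps can therefore be treated as affine, and need no branching. Repeating the construction halves the number of nonlinear steps at a constant factor in cost.

We use several standard devices: interval enclosures [Moo66], thinning of random clocks [LS79], multilevel telescoping and its combination with Picard iteration [EHJK21], and recentering at a coarse value estimate [SWWY18]. All the facts we need about them are proved below.

### 1.1 Problem Formulation and Main Result

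Let $X_0=x_0,X_1,\dots,X_D$ be a Markov chain on an arbitrary measurable space, with $D\ge1$. A state records its time. It may also record the whole history, so the Markov assumption loses no generality. Write $Pf(x)=\mathbb E[f(X_{t+1})\mid X_t=x]$.

States at time $D$ are *terminal* and carry a payoff $V(x)\in[0,1]$. Every other state carries a $1$-Lipschitz *link* $g_x:\mathbb R\to[0,1]$, and its value is
$$V(x)=g_x\big(PV(x)\big).\tag{1.1}$$
Up to indexing, this is the repeatedly nested expectation of [RCY+18, SW23].

A simulator call draws an independent successor of any state seen so far. We charge unit cost for a simulator call, an evaluation of a link or payoff, a uniform random number, or an operation on real numbers.

**Theorem 1.** *There is an absolute constant $C$ such that for all $\varepsilon,\beta\in(0,1/2)$, one can estimate $V(x_0)$ to within $\varepsilon$, with probability at least $1-\beta$, at worst-case cost*
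$$(D/\varepsilon)^C\log(1/\beta).$$

Our exponent $C$ is large, and we have not tried to optimize it. The normalizations in Theorem 1 are easy to remove.

**Corollary 2.** *Suppose instead that links and payoffs are real-valued, and that the links at time $t$ are $L_t$-Lipschitz. Let $\Lambda_t=L_0\cdots L_{t-1}$ and assume $\mathbb E[(\Lambda_tV(X_t))^2]\le M^2$ for $0\le t\le D$, where $L_t>0$ and $M\ge1$ are known. Then the same guarantee holds at cost $(DM/\varepsilon)^{O(1)}\log(1/\beta)$.*

Polynomial dependence on the product of the Lipschitz constants is necessary. For $L\ge1$, the links $\frac12+L(c-\frac12)$, truncated to $[0,1]$, amplify a small bias in a terminal coin by $L^D$.

The estimators discussed above decide where to branch without looking at their samples. Call an estimator *oblivious* if it works as follows. It chooses a possibly random finite rooted tree, independently of the instance. It places $x_0$ at the root and generates every other vertex by a simulator call at its parent. Its output depends only on the tree, the links and payoffs at the vertices, and its own randomness.

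**Theorem 3.** *Let $1\le m\le D/2$ be an integer. An oblivious estimator whose error is less than $4^{-m}/2$ with probability at least $2/3$ on every instance makes at least $\frac13\binom{\lfloor D/2\rfloor}{m}$ simulator calls in expectation.*

For $\varepsilon=1/D$ this is $D^{\Omega(\log D)}$. Thus no choice of sample sizes in such an estimator can give Theorem 1.

## 2 Main Argument

We prove a bound with two parameters, a resolution $2^{-k}$ and a number $n$ of halvings, and choose them in Subsection 2.5.

**Theorem 4.** *For all $n\ge1$ and $k\ge0$ there is an algorithm of worst-case cost $2^{O(n+k)}$ which, with probability at least $0.9$, estimates $V(x_0)$ to within*
$$2^{-k}\big(9+7\cdot2^{-n}32^kD\big).$$

All implicit constants below are absolute.

### 2.1 Comparing Links

For a compact interval $I$, let $|I|$ be its length, let $I\pm a=I+[-a,a]$, and let $\pi_I$ be the nearest-point projection onto $I$. We identify $I$ with its pair of endpoints in $\mathbb R^2$, equipped with the maximum norm. Then $\|I-I'\|$ is the Hausdorff distance, and averages of intervals are taken endpoint by endpoint. We write $h(I)$ for the image of $I$ under $h$. An *isometry* is a map $\phi(c)=\sigma c+b$, with *sign* $\sigma\in\{\pm1\}$.

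We need a notion of approximation whose errors do not add up with depth. For $1$-Lipschitz maps $h,h':\mathbb R\to\mathbb R$, write $h\sim_a h'$ on $Y$ if
$$|h(c)-h'(c')|\le\max\{a,|c-c'|\}\qquad\text{for all }c,c'\in Y.$$
Here $Y$ is an interval or $\mathbb R$. Clearly $h\sim_0h$. The relation is preserved by convex combinations, and by composing on the left with maps $\psi\sim_a\psi'$ on $\mathbb R$. It also implies
$$\|h(I)-h'(I')\|\le\max\{a,\|I-I'\|\}\qquad\text{for }I,I'\subseteq Y.\tag{2.1}$$

**Lemma 5.**

1. *If $h\sim_ah'\sim_bh''$ on $Y$, then $h\sim_{a+b}h''$ on $Y$.*
2. *If $\|I-I'\|\le a$, then $\pi_I\sim_a\pi_{I'}$ on $\mathbb R$.*
3. *If $h\sim_ah'$ on $Y$, then $h\sim_{a+2b}h'$ on $Y\pm b$.*

*Proof.* For the first claim, evaluate $h'$ at the point dividing the segment between the two arguments in the ratio $a:b$. The second holds because the median of three numbers is $1$-Lipschitz in the maximum norm. For the third, on $\mathbb R$ we have
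$$h\circ\pi_{Y\pm b}\sim_bh\circ\pi_Y\sim_ah'\circ\pi_Y\sim_bh'\circ\pi_{Y\pm b}.\qquad\square$$

We use Lemma 5 without further comment. The next lemma replaces a link that almost preserves a length by a monotone, almost affine one.

**Lemma 6.** *Let $h$ be $1$-Lipschitz, $J=[l,u]$, $\sigma\in\{\pm1\}$ and $\rho>0$. Put*
$$\kappa=u-l-\sigma(h(u)-h(l)),\qquad\phi(c)=h(u)+\sigma(c-u),$$
*and suppose $\kappa\le\rho$. There is a map $\tilde h$ such that $\sigma\tilde h$ has slopes in $[1-\kappa/\rho,1]$, $|\tilde h-\phi|\le\kappa$ everywhere, and*
$$|\tilde h(c')-h(c)|\le\max\{2\rho,|c-c'|\}\qquad\text{for }c\in J,\ c'\in\mathbb R.\tag{2.2}$$
*Evaluating $\tilde h$ takes $O(1)$ evaluations of $h$.*

*Proof.* Assume $\sigma=1$, replacing $h$ by $-h$ otherwise. The function $b=(h-\phi)\circ\pi_J$ is nonincreasing with values in $[0,\kappa]$. Let $\bar b$ be its piecewise linear interpolation on $\rho\mathbb Z$, and put $\tilde h=\phi+\bar b$. Only (2.2) needs proof. We have
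$$\tilde h(c')-h(c)=(c'-c)+(\bar b(c')-b(c)).$$
If $|c'-c|\le\rho$, this has size at most $2\rho$. Otherwise the second term is zero or has sign opposite to the first, and its size is at most $\rho$. $\square$

### 2.2 Halving the Nonlinearity

For $n,k\ge0$ we define, at every non-terminal state:

- a $1$-Lipschitz link $h_{n,k}$;
- a rate $q_{n,k}\in(0,1]$ measuring its nonlinearity, and an isometry $\phi_{n,k}$ whenever $q_{n,k}<1$;
- an interval $W_{n,k}$, and a computable approximation $\hat W_{n,k}$ of it.

At terminal states we set $W_{n,k}=\hat W_{n,k}=\{V\}$.

These objects depend on random *labels*. Each visit to a non-terminal state carries intervals $J_{n,k}$, for $n\ge1$ and $k\ge0$. They are drawn independently, from laws depending only on that state. From now on $P$ also averages over the labels of the successor, so $Pf(x)$ never depends on the labels at $x$. We call the label laws *valid* if almost surely
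$$PW_{n,k}\subseteq J_{n,k}\subseteq PW_{n,k}\pm2^{-k}/K,\qquad\text{where }K=2^{55}.\tag{2.3}$$
The interval $W_{n,k}$ will be defined before $J_{n,k}$ is used. For now we allow any valid laws. Subsection 2.4 constructs valid laws that can be sampled efficiently.

**The construction.** Start with $h_{0,k}=g$, $q_{0,k}=1$ and $W_{0,k}=\hat W_{0,k}=[0,1]$. Given level $n$, we build index $(n+1,k)$ for $k=0,1,\dots$ in turn. We use the following abbreviations.

- $\eta=2^{-k}$ and $\rho=256\eta$.
- $h,q,\phi,W,\hat W$ are the objects of index $(n,k+10)$, and $Y=PW$.
- $h^+,q^+,\phi^+,Z,\hat Z$ are the corresponding objects of index $(n+1,k)$, and $J=J_{n+1,k}$.
- A prime denotes the same quantity with $k-1$ in place of $k$.

For $k=0$ we take $Z'=\{V\}$, $\hat Z'=[0,1]$, $h'=\pi_{W\pm\eta}\circ g$, and $\mu'=e'=(q^+)'=0$.

Define a restart weight and a restart target by
$$\mu=\min\{1,\max\{16\mu',q/K\}\},\qquad T=(\hat Z'\pm17\eta)\cap(\hat W\pm2\eta).$$
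We show below that $T$ is nonempty. Define $Z$ backward in time by
$$Z=F(PZ),\qquad F(I)=(1-\mu)h(I)+\mu T.\tag{2.4}$$
The displacement caused by restarting is
$$e=\|Z-h(PZ)\|=\mu\|T-h(PZ)\|.$$
Let $\hat Z$ be $F(J)$, with $h(J)$ computed on a grid of mesh $\eta/4$. By (2.3), $\|\hat Z-Z\|\le\eta/2$. Hence for all indices,
$$\|\hat W_{n,k}-W_{n,k}\|\le2^{-k-1}.\tag{2.5}$$

Finally, write $J=[l,u]$ and put
$$h^\circ=(1-\mu)h+\mu\,\pi_T\circ h,\qquad\kappa=|J|-|h^\circ(u)-h^\circ(l)|,$$
$$q^+=\min\{1,\max\{16(q^+)',\ \mu,\ \kappa/\rho\}\}.$$
If $q^+=1$, let $h^+=h^\circ$. Otherwise obtain $h^+$ and $\phi^+$ by applying Lemma 6 to $h^\circ$ and $J$, with a sign satisfying $\sigma(h^\circ(u)-h^\circ(l))\ge0$. When $q<1$ we use the sign of $\phi$. This is allowed, because property (C) below then makes $\sigma h^\circ$ nondecreasing.

Write $\mathsf S[f]=\mathbb E\sum_{t<D}f(X_t)$, where the expectation includes the labels.

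**Proposition 7.** *For valid labels, the following hold at every index $(n,k)$, with $\delta=2^{10-k}$. Statements involving $k-1$ are for $k\ge1$.*

**(A)** *$V\in W_{n,k}\pm\delta$ and $\|W_{n,k}-W_{n,k-1}\|\le\delta$.*

**(B)** *$h_{n,k}\sim_\delta\pi_{W_{n,k}}\circ g$ on $PW_{n,k}$, and $h_{n,k}(PW_{n,k}\pm\delta)\subseteq W_{n,k}\pm\delta$.*

**(C)** *If $q_{n,k}<1$ and $\sigma$ is the sign of $\phi_{n,k}$, then $\sigma h_{n,k}$ has slopes in $[1-q_{n,k},1]$, and $|h_{n,k}-\phi_{n,k}|\le q_{n,k}\delta$.*

**(D)** *$q_{n,k}\ge\min\{1,16q_{n,k-1}\}$ and $\mathsf S[q_{n,k}]\le2^{-n}32^kD$.*

*Proof.* Level $0$ is immediate. Assume the claims at level $n$. We induct on $k$, proving (2.6)–(2.10) along with them. Note that index $(n,k+10)$ has $\delta=\eta$, while the new index has $\delta=1024\eta$.

*Step 1: location of $Z$.* We claim that
$$Z\subseteq W\pm3\eta,\qquad V\in Z\pm8\eta.\tag{2.6}$$
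By induction and (A), we have $Z'\subseteq W\pm7\eta$ and $V\in Z'\pm16\eta$. The intervals $\hat Z'$ and $\hat W$ are within $\eta$ of $Z'$ and $W$. These facts also hold for $k=0$. Therefore
$$V\in T\subseteq W\pm3\eta.$$
Projecting a point of $Z'$ onto $\hat W\pm2\eta$ moves it by at most $6\eta$, and so gives a point of $T$. Since also $T\subseteq Z'\pm18\eta$, we get $\|T-Z'\|\le18\eta$.

By (B) and the Lipschitz property, $h(Y\pm3\eta)\subseteq W\pm3\eta$. Backward induction in (2.4) now gives the first part of (2.6).

For the second part, define $v=(1-\mu)h(Pv)+\mu V$, with $v=V$ at terminal states. Then $v\in Z$, so $Pv$ and $PV$ both lie in $Y\pm3\eta$. On this interval,
$$h\sim_{7\eta}\pi_W\circ g\sim_\eta\pi_{W\pm\eta}\circ g.$$
The last map sends $PV$ to $V$. Thus $|v-V|\le\max\{8\eta,|Pv-PV|\}$, and backward induction gives $|v-V|\le8\eta$.

*Step 2: consecutive resolutions.* We claim that
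$$\|Z-Z'\|\le34\eta,\qquad e\le\mu(52\eta+e'),\tag{2.7}$$
$$\|T-h(PZ)\|\le64\eta\quad\text{whenever }\mu<1.\tag{2.8}$$
Both $PZ$ and $PZ'$ lie in $Y\pm7\eta$. For $k\ge1$ this interval is contained in $Y'\pm8\eta$, and on it
$$h\sim_{15\eta}\pi_W\circ g\sim_\eta\pi_{W'}\circ g\sim_{18\eta}h'.$$
So $h\sim_{34\eta}h'$ there. The same holds for $k=0$ by our choice of $h'$.

Assume by backward induction that $\|PZ-PZ'\|\le34\eta$. By (2.1),
$$\|h(PZ)-Z'\|\le34\eta+e',\qquad\text{so}\qquad\|T-h(PZ)\|\le52\eta+e'.$$
This gives the bound on $e$. If $\mu=1$, then $Z=T$ is within $18\eta$ of $Z'$. If $\mu<1$, then $\mu'\le\mu/16$, so (2.8) at $k-1$ gives $e'\le128\mu'\eta\le8\mu\eta$. This proves (2.8), and
$$\|Z-Z'\|\le(1-\mu)(34\eta+8\mu\eta)+18\mu\eta\le34\eta.$$
Property (A) follows from (2.6) and (2.7).

*Step 3: the new link.* By definition, $h^\circ(PZ)\subseteq Z$. Applying (2.2) with $c=\pi_{PZ}(c')$ gives the second part of (B). Here and below, (2.2) is trivially true when $h^+=h^\circ$.

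On $PZ$ we have $h^\circ=((1-\mu)\pi_{h(PZ)}+\mu\pi_T)\circ h$. If $\mu<1$, then $h(PZ)$ and $T$ are both within $64\eta$ of $Z$, by (2.8). If $\mu=1$, then $T=Z$. In either case, on $PZ$,
$$h^+\sim_{2\rho}h^\circ\sim_{64\eta}\pi_Z\circ h\sim_{10\eta}\pi_Z\circ\pi_{W\pm3\eta}\circ g=\pi_Z\circ g.$$
The errors sum to $586\eta$, which proves (B). Property (C) follows from Lemma 6.

*Step 4: consecutive levels.* We claim that
$$q/K\le\mu\le q^+\le q,\tag{2.9}$$
$$\phi^+\text{ and }\phi\text{ have the same sign and }|\phi^+-\phi|\le66q\eta,\quad\text{whenever }q<1.\tag{2.10}$$
The first two inequalities in (2.9) are immediate, and so is the third if $q=1$. Let $q<1$. By induction and (D), $16\mu'$ and $16(q^+)'$ are at most $q$. In particular $\mu\le q$.

On $J$, (2.8) gives $|h^\circ-h|\le65\mu\eta$, and then (C) gives $|h^\circ-\phi|\le66q\eta$. Hence $\kappa\le132q\eta\le q\rho$, which proves (2.9). The signs agree by construction and $\phi^+(u)=h^\circ(u)$, which proves (2.10).

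*Step 5: counting.* Since $h^\circ$ is $1$-Lipschitz, a minimizer and a maximizer of it on $J$ are at least $|h^\circ(J)|$ apart. Moving them to the endpoints of $J$ shows that
$$\kappa\le2\big(|J|-|h^\circ(J)|\big).$$
Moreover
$$|J|-|h^\circ(J)|\le|PZ|-|h^\circ(PZ)|+4q\eta/K.$$
For $q=1$ this follows from (2.3). For $q<1$ we also use that $\sigma h^\circ$ is nondecreasing with slopes at least $(1-\mu)(1-q)\ge1-2q$.

Next, $|h^\circ-h|\le e$ on $PZ$, so $|h^\circ(PZ)|\ge|h(PZ)|-2e\ge|Z|-4e$. Altogether,
$$\kappa\le2\big(|PZ|-|Z|\big)+8e+8q\eta/K.$$
The first term telescopes. Indeed $|PZ|=P|Z|$ and terminal intervals have length zero, so $\mathsf S[\,|PZ|-|Z|\,]\le0$.

Put $N=2^{-n}32^{k+10}D/K$. Then $\mathsf S[q/K]\le N$ and $N'=N/32$. Induction on $k$ gives, in order,
$$\begin{aligned}
\mathsf S[\mu]&\le16\,\mathsf S[\mu']+N\le2N,\\
\mathsf S[e]&\le104\eta N+\mathsf S[e']\le112\eta N,\\
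\mathsf S[\kappa/\rho]&\le(8\cdot112+8)N/256\le4N,\\
\mathsf S[q^+]&\le16\,\mathsf S[(q^+)']+6N\le12N.
\end{aligned}$$
Since $N=2^{-n-5}32^kD$, this proves (D). $\square$

We record one further consequence. Since $|Z|\le|PZ|+2e$, we have $|PZ(x_0)|\le2\mathsf S[e]\le224\eta N$. Both endpoints of $PZ(x_0)$ are within half this distance of its midpoint. Using (2.6) and renaming $n+1$ as $n$, we get
$$\big|\operatorname{mid}PW_{n,k}(x_0)-PV(x_0)\big|\le2^{-k}\big(8+7\cdot2^{-n}32^kD\big)\qquad(n\ge1).\tag{2.11}$$

### 2.3 Estimating the Intervals

Give index $(n,k)$ the *rank* $11n+k$. The objects $h_{n,k},q_{n,k},\phi_{n,k},\hat W_{n,k}$ at a state are computed from its link and from its labels of index $(m,l)$ with
$$m\le n,\qquad l\le k+10(n-m).\tag{2.12}$$
Given these labels, the computation costs $2^{O(n+k)}$. Here we use that all intervals have length $O(1)$, since summing (2.7) gives $W_{n,k}\subseteq[-68,69]$. The indices in (2.12) have rank at most $11n+k$, and at most $d+1$ of them have rank $11n+k-d$.

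We keep the abbreviations of the previous subsection, and let $\omega=11(n+1)+k$. Suppose for now that labels can be drawn on request. Each is drawn at most once per visit and then stored.

**Lemma 8.** *At any non-terminal state $x$, one can estimate $PZ(x)$ with root mean square error at most $\eta/(10K)$. The procedure requests only labels of rank less than $\omega$. For $d\ge1$, the expected number of requests of rank $\omega-d$ is at most $C_1^d$, for an absolute constant $C_1$. Its other work has expected cost $2^{O(\omega)}$.*

*Proof.* Write $U=PZ$. We approach $U$ through a sequence of affine recursions.

*Step 1: the affine recursions.* For $0\le j\le n$, let $q_j$ and $\phi_j$ have index $(n-j,\,k+10(j+1))$. For $j>n$, let $q_j=1$. Set
$$a_j=\min\{1,2q_j\},\qquad f_j=\hat W_{n+1,k-1-j},\qquad\Delta_j=70\cdot2^j\eta,$$
where $f_j=[0,1]$ if $j\ge k$. At terminal states take $a_j=1$, $f_j=\{V\}$ and $F\equiv\{V\}$. Computing $(a_j,\phi_j,f_j)$ uses only labels of rank at most $\omega-j-1$. Computing $F$ uses only labels of rank at most $\omega-1$.

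By (2.9), $a_j\le a_{j+1}\le Ka_j$. By (2.10), $\phi_j$ and $\phi_{j+1}$ have the same sign if $a_{j+1}<1$. By (2.5) and (2.7), $\|Z-f_j\|\le\Delta_j$. If $a_j<1$, then (2.8), (C) and (2.10) give
$$\|Z-\phi_j(U)\|\le64q_0\eta+q_0\eta+\sum_{i=1}^j66q_i2^{-10i}\eta\le a_j\Delta_j.$$

An isometry acts affinely on pairs of endpoints. Let $\sigma_j$ be the linear part of $\phi_j$ on $\mathbb R^2$, which is either the identity or $(l,u)\mapsto(-u,-l)$. Define
$$L_j(y)=(1-a_j)\phi_j(y)+a_jf_j,$$
where the first term is absent if $a_j=1$. The bounds above give
$$\|L_j(U)-Z\|\le2a_j\Delta_j.\tag{2.13}$$
Define $A_j$ backward in time by $A_j=P[L_j(A_j)]$. Since $L_j$ is $(1-a_j)$-Lipschitz, (2.13) and backward induction give $\|A_j-U\|\le2\Delta_j$.

*Step 2: skipping affine steps.* Run the chain from $x$, and stop at each later state with probability $a_j$. Let $\tau$ be the stopping time. Let $\Sigma$ be the product of the maps $\sigma_j$ at the states strictly between the start and $\tau$. For a vector-valued function $r$ of a state and its labels, put
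$$Q_jr(x)=\mathbb E[\Sigma\,r(X_\tau)].$$
This is the unique solution $w$ of
$$w=P[(1-a_j)\sigma_jw+a_jr].\tag{2.14}$$

Call a draw of $(\Sigma,X_\tau)$ a *$j$-jump*. For $j_*=\max\{n,k\}$ we have $a_{j_*}=1$, so a $j_*$-jump is one simulator call. For smaller $j$, make successive $(j+1)$-jumps and accept each endpoint with probability $a_j/a_{j+1}$. This takes at most $K$ such jumps in expectation. At rejected endpoints we compute $\sigma_j$. At states skipped by a $(j+1)$-jump we have $\sigma_j=\sigma_{j+1}$, so they need no further work.

*Step 3: estimating $A_j$.* We build unbiased estimators $\hat A_j$ of $A_j$ with root mean square error at most $\Delta_j$ at every state. For $j=j_*$, return $f_j$ at one successor. This suffices because $f_j\subseteq[0,1]$ and $\Delta_j\ge1$.

For $j\ge1$, let $R_j=(L_{j-1}-L_j)/a_{j-1}$. Subtracting the two recursions and using (2.14) gives
$$A_{j-1}=A_j+Q_{j-1}[R_j(A_j)].$$
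The linear part of $L_{j-1}-L_j$ has norm $a_j-a_{j-1}$, because the signs agree unless $a_j=1$. Thus $R_j$ is affine and $K$-Lipschitz. By (2.13), $\|R_j(U)\|\le3K\Delta_j$.

Make one $(j-1)$-jump and two fresh calls to $\hat A_j$, and form
$$\hat A_j(x)+\Sigma\,R_j\big(\hat A_j(X_\tau)\big),$$
with $R_j$ taken at $X_\tau$. This is unbiased for $A_{j-1}(x)$, and its root mean square distance from $A_j(x)$ is at most $7K\Delta_j$. Let $\hat A_{j-1}$ be the average of $O(K^2)$ independent copies.

*Step 4: the nonlinear correction.* Let $G=(F-L_0)/a_0$. By (2.14) and (2.13),
$$U=A_0+Q_0[G(U)],\qquad\|G(U)\|\le2\Delta_0.$$
We claim that $G$ is $(1-\frac1{2K})$-Lipschitz on intervals.

If $a_0=1$, then $L_0$ is constant, $F$ is $(1-\mu)$-Lipschitz, and $\mu\ge1/(2K)$. If $a_0=2q<1$, then $h$ is monotone in the direction of the sign $\sigma$ of $\phi$. Each coordinate of $F-L_0$ is then a function of a single endpoint. By (C) and (2.9), its slopes multiplied by $\sigma$ lie in
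$$\big[(1-\mu)(1-q)-(1-2q),\ 2q-\mu\big]\subseteq[0,\ 2q-q/K].$$
This proves the claim.

Start from $\hat U_0=\hat A_0$. Let $\hat U_{i+1}(x)$ be the average of $M$ independent copies of
$$\hat A_0(x)+\Sigma\,G\big(\hat U_i(X_\tau)\big),$$
each using a $0$-jump. After forming any $\hat U_i$, sort its two coordinates and project them onto $[-68,69]$. This makes it an interval and does not increase its error.

If $a_0<1$, we evaluate $G$ exactly from the endpoints. If $a_0=1$, we evaluate it to error $\zeta$ on a grid. The worst-case root mean square errors $b_i$ then satisfy $b_0\le3\Delta_0$ and
$$b_{i+1}\le\Big(1-\frac1{2K}\Big)b_i+\zeta+\frac{2(3\Delta_0+b_i+\zeta)}{\sqrt M}.$$
Recall that $\Delta_0=70\eta$. Take $\zeta/\eta$ to be a small absolute constant, and take $M$ and the number of iterations to be large absolute constants. The final error is then at most $\eta/(10K)$.

*Step 5: cost.* Step 4 makes $O(1)$ calls to $\hat A_0$ and $O(1)$ $0$-jumps. By Steps 2 and 3, the expected numbers of calls to $\hat A_j$, of $j$-jumps, and of evaluations of $(a_j,\phi_j,f_j)$ are all $2^{O(j+1)}$.

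A label of rank $\omega-d$ is needed only for an evaluation with $j<d$, or for one of the $O(1)$ evaluations of $F$. Each evaluation needs at most $d+1$ such labels. This gives the bound $C_1^d$. Since $j_*\le\omega$, the remaining work costs $2^{O(\omega)}$ in expectation. $\square$

### 2.4 Sampling the Labels

Validity requires labels that are always accurate, whereas an estimator sometimes fails. We bridge this gap using the middle quantiles of the estimator.

**Lemma 9.** *Let a real random variable have quantile function $\Psi$, and let $\xi$ be uniform on $[1/3,2/3]$. From $O(\gamma^{-2})$ independent copies of the variable, one can sample a law within total variation distance $\gamma$ of the law of $\Psi(\xi)$.*

*Proof.* Draw $3M$ copies, and return an order statistic chosen uniformly from ranks $M+1,\dots,2M$. The output has the law of $\Psi(\xi')$, where $\xi'$ has density
$$u\mapsto3\,\mathbb P\big(M\le\mathrm{Bin}(3M-1,u)<2M\big).$$
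By Chebyshev's inequality, this density is within $O(M^{-1/2})$ in $L^1$ of the density of $\xi$. $\square$

*Proof of Theorem 4.* We construct algorithms $\mathcal A_{n,k}$, for $n\ge1$, by induction on the rank. At each non-terminal state, $\mathcal A_{n,k}$ will estimate both endpoints of $PW_{n,k}$ to within $2^{-k}/(2K)$, with probability at least $0.9$.

Given $\mathcal A_{n,k}$, define the law of $J_{n,k}$ as follows. For each endpoint, independently take a uniformly random quantile between $1/3$ and $2/3$ of its estimate, and move it outward by $2^{-k}/(2K)$. All these quantiles are accurate, so (2.3) holds.

To construct an algorithm of rank $\omega$, run the procedure of Lemma 8. Abort if more than $(100C_1)^d$ labels of rank $\omega-d$ are requested for some $d$. Abort also if the other work exceeds $100$ times its bound in expectation. With exact labels, Markov's inequality bounds the probability of an abort or an inaccurate answer by
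$$\sum_{d\ge1}100^{-d}+\frac1{100}+\frac1{25}<0.07.$$

Now answer each request of rank $\omega-d$ using Lemma 9, with total variation error $(10^4C_1)^{-d}$. Abort if an invalid label makes an operation undefined. On any abort, output $[0,1]$. This run can be coupled with the run using exact labels so that they differ with probability at most $\sum_{d\ge1}100^{-d}<0.02$. The success probability is therefore at least $0.9$.

Let $c_\omega$ be the largest worst-case cost at rank $\omega$. For an absolute constant $C_2$,
$$c_\omega\le C_2^\omega+\sum_{d=1}^{\omega-1}C_2^d\,c_{\omega-d}.$$
By induction, $c_\omega\le(2C_2)^\omega$.

Finally, run $\mathcal A_{n,k}$ at $x_0$ and apply $g_{x_0}$ to the midpoint of its output. The error bound follows from (2.11) and (1.1). $\square$

### 2.5 Choosing the Parameters

*Proof of Theorem 1.* In Theorem 4, take
$$k=\lceil\log_2(16/\varepsilon)\rceil,\qquad n=5k+\lceil\log_2D\rceil.$$
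The error is at most $\varepsilon$ and the cost is $(D/\varepsilon)^{O(1)}$. Return the median of $O(\log(1/\beta))$ independent runs. $\square$

*Proof of Corollary 2.* The values $\Lambda_tV$ satisfy (1.1) with the $1$-Lipschitz links $c\mapsto\Lambda_tg_x(c/\Lambda_{t+1})$. Project these links and the rescaled payoffs onto $[-B,B]$, where $B=(D+1)M^2/\varepsilon$. By backward induction, the initial value changes by at most
$$\sum_{t=0}^D\mathbb E\big(|\Lambda_tV(X_t)|-B\big)_+\le\frac{(D+1)M^2}{4B}=\frac\varepsilon4.$$
Map $[-B,B]$ affinely onto $[0,1]$ and apply Theorem 1 with accuracy $\varepsilon/(4B)$. $\square$

## 3 Adaptivity Is Necessary

*Proof of Theorem 3.* Choose a uniformly random set $I$ of $m$ odd times in $\{1,\dots,D-1\}$. There are $\binom{\lfloor D/2\rfloor}{m}$ possibilities.

The chain carries a bit, which is also its terminal payoff. The bit changes only on passing through a time $t\in I$. At such a time the state holds a number $p$ instead of the bit. If the preceding bit is $0$, then $p=1/2$. If it is $1$, then $p$ is uniform on $\{0,1\}$. The bit at time $t+1$ is Bernoulli$(p)$.

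Outside $I$, the links are the identity on $[0,1]$. For $t\in I$, let $\alpha$ and $\alpha+\gamma$ be the values of the bits $0$ and $1$ at time $t+1$, and use the link $\max\{c,\alpha+\gamma/2\}$ on $[0,1]$. The two values at time $t-1$ are then $\alpha+\gamma/2$ and $\alpha+3\gamma/4$. Hence the two initial bits have values $4^{-m}$ apart. Given $I$, the links depend only on time, so the estimator must distinguish the initial bits from the terminal payoffs.

Fix a sampling tree. We assign to each vertex $v$ a family $\mathcal F(v)$ of sets of times. At depth $D$, let $\mathcal F(v)=\{\emptyset\}$. At depth $t<D$, include every set $S$ belonging to the family of some child. Also include $S\cup\{t\}$ if $S$ belongs to the families of at least two children. Then $|\mathcal F(v)|$ is at most the sum of the sizes of the children's families. So $|\mathcal F(\mathrm{root})|$ is at most the number of vertices at depth $D$.

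We claim the following. If $v$ has depth $t$ and $I\cap[t,D]\notin\mathcal F(v)$, then the law of the payoffs below $v$ does not depend on the bit at $v$. For $t\in I$, this means the bit at its parent.

The claim is vacuous at depth $D$, and we induct backward. If $t\notin I$, no child's family contains $I\cap[t+1,D]$, so the inductive hypothesis applies to every child. If $t\in I$, at most one child's family contains this set. The payoffs below the other children have laws that do not depend on $p$. The bit of the remaining child, if there is one, is uniform for either value of the preceding bit. Since the subtrees are independent given $p$, the claim follows.

An estimator that succeeds with probability at least $2/3$ for both initial bits must see laws at total variation distance at least $1/3$. So for every $I$, its tree satisfies $I\in\mathcal F(\mathrm{root})$ with probability at least $1/3$. Summing over $I$ gives
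$$\mathbb E|\mathcal F(\mathrm{root})|\ge\frac13\binom{\lfloor D/2\rfloor}{m}.\qquad\square$$
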